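# Network Design with Metric Costs and Short Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much more a survivable network costs if its disjoint paths must also be short. The input is a metric $c$ on $n$ nodes together with node-connectivity requirements. A feasible network has *stretch* $t$ if every non-adjacent pair $x,y$ has its required number of openly disjoint paths, each of cost at most $t\cdot c(x,y)$. Let OPT be the optimal cost with no restriction on path lengths.

For subset $k$-node-connectivity, with any $k$, any integer $s\ge1$ and fixed $\epsilon>0$, we give a randomized polynomial-time algorithm with stretch $(1+\epsilon)(2s-1)$ and expected cost $O((n/k)^{1/s})\cdot\mathrm{OPT}$. For fixed $s$ and $\epsilon\le 1/s$, this ratio is best possible for every $k$, assuming Erdős' girth conjecture. If the terminals have bounded doubling dimension, we obtain stretch $1+\epsilon$ at cost $O(1)\cdot\mathrm{OPT}$. For arbitrary positive requirements between $r_{\min}$ and $r_{\max}$, both bounds hold with $k=r_{\min}$ and an extra factor $O(1+\log(r_{\max}/r_{\min}))$. In the first bound this factor is also $O(s)$. As a corollary, metrics have fault-tolerant spanners whose cost is bounded by the same ratios in terms of the cheapest graph that merely stays connected under the same number of faults.

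## 1 Introduction

A survivable network provides several disjoint paths between its terminals, so that traffic can be rerouted after a failure. The usual formulation does not restrict the lengths of these paths, and a cheap solution may send the traffic between two nearby terminals around the whole network. We study the cost of forbidding such detours. Our input is a *metric graph*: a complete graph on a set $V$ of $n$ nodes, with positive edge costs $c$ that obey the triangle inequality.

In the *node-connectivity survivable network design problem* (NC-SNDP), each pair of nodes $x,y$ has an integer requirement $0\le r_{xy}\le n-1$. A simple subgraph $H$ is *feasible* if it has $r_{xy}$ openly disjoint $x,y$-paths for every pair. A *terminal* is a node that belongs to a pair with positive requirement. In the *subset $k$-node-connectivity problem*, every two terminals have requirement $k$. We write $r_{\min}$ and $r_{\max}$ for the smallest and largest positive requirements, and put $\Delta=1+\log_2(r_{\max}/r_{\min})$.

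We say that $H$ is a *solution of stretch $t$* if it is feasible and every pair $x,y$ that is not adjacent in $H$ has $r_{xy}$ openly disjoint paths in $H$, **each** of cost at most $t\cdot c(x,y)$. Adjacent pairs must be exempted from the length bound, because even the complete graph may have no second short path between them. Such pairs still get $r_{xy}$ disjoint paths, and their direct edge survives the failure of any other nodes.

We measure cost against a problem with weaker constraints. Throughout, OPT is the minimum cost of a simple subgraph that has $r_{xy}$ *edge*-disjoint paths, of *any* length, for every pair. Thus OPT is at most the optimum of NC-SNDP, with or without a bound on the stretch.

Cheriyan and Vetta [7] showed that the optimal cost of metric subset $k$-connectivity is determined, up to a constant factor, by two lower bounds. The first comes from the $k$ cheapest edges at each terminal. The second comes from $k$ times the cost of a minimum spanning tree on the terminals. We show that these two quantities also pay for short paths, at the rate known for spanners without any fault tolerance. In the following statements, $0<\epsilon\le\frac12$ and $s\ge1$ is an integer.

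**Theorem 1** *There is a randomized polynomial-time algorithm for metric-cost NC-SNDP that always returns a solution of stretch $(1+\epsilon)(2s-1)$, and whose expected cost is*
$$O(\epsilon^{-6})\cdot\min(s,\Delta)\cdot(n/r_{\min})^{1/s}\cdot\mathrm{OPT}.$$

For subset $k$-connectivity we have $\Delta=1$. At the low-cost end of the trade-off, a part of the algorithm suffices and no randomization is needed.

**Theorem 2** *For metric costs, deterministic polynomial-time algorithms find a solution of cost $O(1)\cdot\mathrm{OPT}$ and stretch $O(\log(2n/k))$ for subset $k$-node-connectivity, and a solution of cost $O(\Delta)\cdot\mathrm{OPT}$ and stretch $O(\log n)$ for NC-SNDP.*

A metric has *doubling dimension* at most $d$ if every ball can be covered by $2^d$ balls of half its radius. Point sets in $\mathbb R^d$ have doubling dimension $O(d)$.

**Theorem 3** *Suppose that the terminals form a metric of doubling dimension at most $d$, where $d\ge1$. There is a deterministic polynomial-time algorithm for metric-cost NC-SNDP that returns a solution of stretch $1+\epsilon$ and cost $\epsilon^{-O(d)}\Delta\cdot\mathrm{OPT}$.*

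A graph on a set of nodes is a *$t$-spanner* if every two of these nodes $x,y$ are joined by a path of cost at most $t\cdot c(x,y)$. It is *$f$-fault-tolerant* if it remains a $t$-spanner of the surviving nodes after at most $f$ nodes are deleted. Giving every pair the requirement $k$ yields the next result.

**Corollary 4** *Let $1\le k\le n-1$, and let $\mathrm{OPT}_k$ be the minimum cost of a simple $k$-edge connected spanning subgraph of a metric graph.*

*(a) There is a $(k-1)$-fault-tolerant $(1+\epsilon)(2s-1)$-spanner of cost $O(\epsilon^{-6}(n/k)^{1/s})\cdot\mathrm{OPT}_k$.*

*(b) In doubling dimension at most $d$, where $d\ge 1$, there is a $(k-1)$-fault-tolerant $(1+\epsilon)$-spanner of cost $\epsilon^{-O(d)}\cdot\mathrm{OPT}_k$ with $\epsilon^{-O(d)}kn$ edges.*

Graphs of large girth give matching examples.

**Theorem 5** *Suppose that some connected graph with $m\ge2$ nodes and $e$ edges has no cycle of length at most $t+1$. Then for every $k\ge1$ there is a metric on $(k+1)m$ nodes in which every $(k-1)$-fault-tolerant $t$-spanner costs at least $\frac{2e}{3m}$ times as much as the cheapest $k$-node connected spanning subgraph.*

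**Remarks:** Erdős' girth conjecture, which is known for $s=1,2,3,5$, asserts that there are graphs of girth at least $2s+2$ with $\Omega(m^{1+1/s})$ edges. It implies that the ratios in Theorem 1 and Corollary 4(a) are tight up to a constant factor, for fixed $s$ and fixed $\epsilon\le1/s$. Unconditionally, regular graphs of any fixed degree at least 3 can have girth $\Omega(\log m)$ [10]. Hence the stretch $O(\log(2n/k))$ in Theorem 2 cannot be improved at cost $O(1)\cdot\mathrm{OPT}$. We do not know whether the factor $\Delta$ in Theorems 2 and 3 is necessary.

### Previous work

For metric costs, Khuller and Raghavachari [13] gave a constant-factor approximation algorithm for the $k$-node connected spanning subgraph problem. Belgi and Nutov [1] recently obtained one for arbitrary non-negative costs. The subset problem is much harder without the triangle inequality; see Kortsarz, Krauthgamer and Lee [14]. With it, Cheriyan and Vetta [7] obtained the guarantee $O(1)$ for subset $k$-connectivity and $O(\log r_{\max})$ for NC-SNDP. None of these results bounds the lengths of the paths. Theorem 2 adds such a bound to the results of [7], at a constant factor in cost.

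For $k=1$, Corollary 4 is the known theory of light spanners, which we use as a subroutine. Part (a) is then due to Chechik and Wulff-Nilsen [6], with improvements by Le and Solomon [15] and Bodwin [2]. Part (b) is due to Gottlieb [12] and to Borradaile, Le and Wulff-Nilsen [5].

Levcopoulos, Narasimhan and Smid [17] introduced fault-tolerant spanners. The number of edges they need is well understood; see Bodwin and Patel [4]. Their cost has mostly been compared with that of a minimum spanning tree. Czumaj and Zhao [8] obtained the ratio $O(k^2)$ in Euclidean space of fixed dimension, using short disjoint paths as we do. Le, Solomon and Than [16], improving on Solomon [19], obtained the same ratio in doubling metrics.

The ratio $O(k^2)$ is tight in the worst case. However, $\mathrm{OPT}_k$ is always $O(k^2)$ times the cost of a minimum spanning tree, and it can be only $O(k)$ times that cost (see Appendix 1). So Corollary 4(b) implies these cost bounds, improves them by a factor of up to $\Theta(k)$, and is within a constant factor of optimal on every instance when $\epsilon$ and $d$ are fixed. We do not match the degree and running-time bounds of [16].

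Bodwin, Dinitz, Koranteng and Wang [3] proposed comparing a fault-tolerant spanner with the cheapest subgraph that preserves connectivity under faults. They treat $f$ *edge* faults in general graphs, where the ratio can be $\Omega(n/(f^2t))$ for stretch $t$. If the benchmark must withstand $2f$ faults, they obtain the ratio $O(f^{1/2}n^{1/s})$. If it must withstand $(2+\gamma)f$ faults, for fixed $\gamma>0$, they obtain $O(n^{1/s})$. They also prove a conditional lower bound of $\Omega((n/f)^{1/s})$, and raise the case of node faults. For metric graphs, Corollary 4(a) handles node faults, leaves the benchmark unchanged, and attains the ratio $(n/k)^{1/s}$. Theorem 5 is a metric counterpart of their lower bound.

Section 2 has preliminaries and an overview. Section 3 constructs a base network. Sections 4 and 5 sharpen its stretch in doubling metrics and in general metrics, respectively. Section 6 treats arbitrary requirements.

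## 2 Preliminaries and an overview of the algorithm

Let $B(x,\delta)$ be the set of nodes at distance at most $\delta$ from $x$. Let $mst(X)$ be the cost of a minimum spanning tree on $X$. Recall that for $X\subseteq Y$, some tour of $X$ has cost at most $2\,mst(Y)$. All constants hidden by $O(\cdot)$ are absolute. We use two facts about the greedy spanner of a metric $X$, which can be computed in polynomial time. Here $0<\eta\le\frac12$.

- **(S1)** [2, 15] The greedy $(1+\eta)(2s-1)$-spanner has cost $O(\eta^{-1}|X|^{1/s})\,mst(X)$.
- **(S2)** [5] In doubling dimension $d\ge1$, the greedy $(1+\eta)$-spanner has cost $\eta^{-O(d)}mst(X)$ and $\eta^{-O(d)}|X|$ edges.

An instruction to add a loop or an existing edge to $H$ is ignored. Accordingly, consecutive nodes of a *walk* may be equal. We often use the following observation. If $x,y$ are not adjacent, then $x,y$-walks with pairwise disjoint sets of inner nodes contain equally many openly disjoint $x,y$-paths, each no costlier than its walk.

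Until Section 6 we consider *banded instances*, which correspond to the $[k,1.5k]$-instances of [7]. Such an instance has a terminal set $T$ with $|T|\ge2$, an integer $1\le k\le n-1$, and an integer $r_x\in[2k/3,\,k]$ for each $x\in T$. The requirement of two terminals is $r_{xy}=\min(r_x,r_y)$.

Let $\ell_i(x)$ be the distance from $x$ to its $i$th nearest node, counting $x$ as the $0$th. Then $|\ell_i(x)-\ell_i(y)|\le c(x,y)$. Put
$$\sigma_x=\sum_{i\le r_x}\ell_i(x),\qquad \sigma(T)=\sum_{x\in T}\sigma_x,\qquad L=\sigma(T)+k\cdot mst(T).$$
Most of the paper is devoted to the following statement.

**Theorem 6** *For a banded instance, the following can be found in polynomial time.*

*(a) If $T$ has doubling dimension at most $d$, where $d\ge1$: a solution of stretch $1+\epsilon$ and cost $\epsilon^{-O(d)}L$, with $\epsilon^{-O(d)}k|T|$ edges.*

*(b) In any metric, by a randomized algorithm: a solution of stretch $(1+\epsilon)(2s-1)$ and expected cost $O(\epsilon^{-6}(n/k)^{1/s})L$.*

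To see the idea, suppose that the nodes come in tiny, well-separated clusters of $k+1$ nodes each. We take a light spanner on the clusters and build $k+1$ node-disjoint copies of it, called *tracks*. The tracks in [7] are cycles. Replacing spanner edges by matchings between groups of nearby nodes appears in [16, 19].

The general case has two difficulties. First, a cluster may have slightly fewer than $k+1$ nodes. Each of its terminals can then afford only a few edges leaving the cluster, so the terminals must share such edges. We call these clusters *islands*, and use a colouring to prevent collisions between shared edges and tracks. Second, the distance between two terminals may be comparable to their distance from the tracks, so that using the tracks loses a constant factor in stretch. For each terminal this happens in a bounded range of distances, and we repair it one scale at a time.

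Fix a parameter $0<\eta\le\frac1{100}$. For a terminal $x$, put $\rho_x=\ell_k(x)$ and $\nu_x=\ell_{\lfloor k/2\rfloor}(x)$. A ball about $x$ of radius less than $\rho_x$ has at most $k$ nodes, while $B(x,\nu_x)$ has more than $k/2$ nodes. Since $r_x\ge2k/3$,
$$k\nu_x\le6\sigma_x.\tag{1}$$
Call $x$ *tight* if $\nu_x\le\eta\rho_x$, and *loose* otherwise. Call two terminals $x,y$ *close* if $c(x,y)\le\frac14\max(\rho_x,\rho_y)$.

**Proposition 7** *If $x,y$ are close, then $c(x,y)\le\frac13\min(\rho_x,\rho_y)$ and $c(x,y)\le\max(\nu_x,\nu_y)/\eta$. If moreover both are tight, then $c(x,y)\le\nu_x+\nu_y$.*

**Proof:** Let $\rho_x\ge\rho_y$. Then $\rho_y\ge\rho_x-c(x,y)\ge3c(x,y)$. If both terminals are tight, then $B(x,\nu_x)$ and $B(y,\nu_y)$ lie in $B(x,(\frac14+\eta)\rho_x)$, which has at most $k$ nodes. So the two balls intersect, and both remaining inequalities follow. If one terminal $z\in\{x,y\}$ is loose, then $c(x,y)<\rho_z<\nu_z/\eta$. ■

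Scan the tight terminals in non-decreasing order of $\nu$. Make a terminal a *leader* unless it is close to an earlier leader. The *island* of a leader $u$ is $B(u,4\eta\rho_u)$. A terminal that lies in no island forms a *singleton* and is its leader. Islands and singletons are called *units*.

We list the nodes of a unit $U$ as $u_0,u_1,\dots,u_{|U|-1}$, in order of distance from its leader $u_0$. Thus $c(u_0,u_i)=\ell_i(u_0)$. Writing $a^+=\max(a,0)$, put
$$\rho_U=\rho_{u_0},\qquad T_U=T\cap U,\qquad w(U)=k+\sum_{x\in T_U}(r_x+1-|U|)^+.$$
The *weight* $w(U)$ is the number of edges of cost about $\rho_U$ that the unit can afford.

**Proposition 8** *(i) The units are pairwise disjoint. Each island has more than $k/2$ and at most $k$ nodes. Every tight terminal lies in an island.*

*(ii) For $x\in T_U$, we have $\rho_U\le\frac{25}{24}\rho_x$ and $c(x,u_0)\le5\nu_x$. Any two terminals of $U$ are close.*

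*(iii) $\sum_Uw(U)\le2k|T|$. If some two terminals are not close, then $\sum_Uw(U)\rho_U=O(L/\eta)$.*

**Proof:** Leaders of different islands are not close, and $8\eta<\frac14$, so the islands are disjoint. The island of $u$ contains $B(u,\nu_u)$ and has radius less than $\rho_u$. This gives the bounds on its size.

A tight terminal $x$ is equal or close to an island leader $u$ with $\nu_u\le\nu_x$. Proposition 7 gives $c(x,u)\le2\nu_x$, and also $c(x,u)\le\eta(\rho_x+\rho_u)\le3\eta\rho_u$. Hence the island $U$ of $u$ satisfies
$$B(x,\eta\rho_U)\subseteq U.\tag{2}$$
This proves (i).

For any $x\in T_U$ we have $\rho_x\ge(1-4\eta)\rho_U\ge\frac{24}{25}\rho_U$. So $U$ has diameter at most $8\eta\rho_U\le\rho_x/4$. If $x$ is loose, then $c(x,u_0)\le4\eta\rho_U\le5\eta\rho_x<5\nu_x$. The tight case was shown above, so (ii) holds.

The first part of (iii) holds because $w(U)\le2k|T_U|$. If $x\in T_U$ is tight, then (2) gives $\ell_i(x)>\eta\rho_U$ for all $i\ge|U|$. Hence $(r_x+1-|U|)^+\rho_U\le\sigma_x/\eta$. If $x$ is loose, then (1) and (ii) give $k\rho_U=O(\sigma_x/\eta)$. This accounts for the whole sum, except for the terms $k\rho_U$ of the islands.

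If there are at least two islands, then a tour of their leaders costs at least $\frac14\sum\rho_U$, where the sum is over islands. Thus $\sum\rho_U\le8\,mst(T)$. If there is one island $U$, then some terminal is farther than $\rho_U/9$ from $u_0$. Otherwise, all terminals $y,z$ would satisfy $c(y,z)\le\frac29\rho_U\le\frac14\rho_y$ and be close. Thus $\rho_U\le9\,mst(T)$. ■

## 3 The algorithm for the base network

This section builds a feasible network from an ordinary spanner, losing a factor $O(1/\eta)$ in stretch. We start with a graph $H$ that has no edges.

**(1)** [JOIN CLOSE PAIRS]
Add an edge between every two close terminals. If all pairs of terminals are close, apply step (1′) and stop.

**(1′)** [FINISH WHEN ALL PAIRS ARE CLOSE]
Let $z_0$ be a terminal with minimum $\nu$. List all nodes as $z_0,z_1,\dots$ in order of distance from $z_0$. Join each terminal $x$ to $z_0,\dots,z_{r_x}$.

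**(2)** [JOIN TERMINALS TO THEIR UNITS]
For each unit $U$ and each $x\in T_U$, join $x$ to the nodes $u_j$ of $U$ with $j\le r_x$.

**(3)** [CHOOSE DISJOINT HUBS]
Scan the terminals in non-decreasing order of $\rho$. Make $x$ a *centre* unless an earlier centre lies within distance $\rho_x/\eta$ of it. Let $P$ be the set of centres. The *hub* of $p\in P$ consists of $p$ and its $k$ nearest other nodes.

Distinct centres satisfy $c(p,p')>\max(\rho_p,\rho_{p'})/\eta$. So the hubs are disjoint, and $|P|\le n/k$. For each unit $U$, fix a centre $\pi(U)$ within distance $\rho_U/\eta$ of $u_0$ such that $\rho_{\pi(U)}\le\rho_U$.

**(4)** [COLOUR HUBS AND UNITS]
Colour the nodes of the hubs and units with $0,\dots,k$, so that no colour is repeated in a hub or in a unit.

To do this, form a bipartite multigraph with the hubs on one side and the units on the other. It has one edge for each node that lies in both a hub and a unit. Its maximum degree is at most $k+1$, so König's theorem gives a proper edge-colouring with $k+1$ colours. Each remaining node of a hub or unit lies in just one such set, and takes a colour not yet used in that set.

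Every hub now has each colour exactly once. Let $p_i$ denote the node of colour $i$ in the hub of $p$.

**(5)** [CONSTRUCT THE TRACKS]
Let $G$ be a $t_0$-spanner of $P$, where $t_0\ge1$. For each edge $pp'$ of $G$ and each colour $i$, add the edge $p_ip'_i$. It costs at most $(1+2\eta)c(p,p')$. The edges added for colour $i$ form *track $i$*.

**(6)** [TIE UNITS TO HUBS]
Tie each unit $U$ to $\pi(U)$ by the following subroutine, which we use again later with other centres.

For the unit $U$, first fix permutations $\phi_r$ of $\{0,\dots,r\}$, for $r=0,\dots,k$, such that
$$\text{if } j\le r,\ j<|U|,\text{ and } u_j \text{ has colour } i\le r,\text{ then }\phi_r(j)=i.\tag{3}$$
Start with the identity $\phi_0$. To obtain $\phi_r$, extend $\phi_{r-1}$ by $r\mapsto r$. At most two conditions in (3) are new, namely those with $j=r$ or $i=r$. Enforce each by exchanging two values. Since the colours in $U$ are distinct, an exchange spoils no condition that already holds. Thus $\phi_r$ has at most five pairs $(j,\phi_r(j))$ that do not occur in $\phi_{r-1}$.

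To *tie* $U$ to a centre $p$, consider all $0\le j\le r\le k$, and let $i=\phi_r(j)$.

- If $j<|U|$, add the edge $u_jp_i$.
- If $j\ge|U|$, add the edge $xp_i$ for each $x\in T_U$ with $r_x\ge r$.

There are at most $5(k+1)$ edges of the first kind. A terminal $x$ gets at most $5(r_x+1-|U|)^+$ edges of the second kind. So a tie has at most $10w(U)$ edges.

This completes the base network. We now describe the routes in it.

Let $x\in T_U$ and $i\le r\le r_x$, and put $j=\phi_r^{-1}(i)$. If $j<|U|$, call $u_j$ the *$(r,i)$-exit* of $U$. By (3), its colour is either $i$ or greater than $r$. An *$(r,i)$-access walk* from $x$ is a walk in which every node after the first has colour $i$ or is this exit. If $U$ is tied to $p$, then either $x,u_j,p_i$ or $x,p_i$ is such a walk to $p_i$.

Now take $x\in T_U$ and $y\in T_{U'}$ with $U\ne U'$, and let $r=r_{xy}$. For $0\le i\le r$, let *lane $i$* consist of all nodes of colour $i$ together with the $(r,i)$-exits of $U$ and $U'$, where these exist. The $r+1$ lanes are pairwise disjoint. Indeed, the exits are distinct nodes, and an exit of colour at most $r$ belongs to the lane of its own colour. An *$i$-walk* is an $x,y$-walk whose inner nodes all lie in lane $i$.

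**Proposition 9** *The base network is a solution of stretch $O(t_0/\eta)$. It has cost $O(L/\eta^2+k\cdot c(G))$ and $O(k|T|+k|E(G)|)$ edges. If step (1′) is applied, then it has stretch 1, cost $O(L/\eta)$ and $O(k|T|)$ edges.*

**Proof:** By Proposition 7, each terminal is close to fewer than $k$ others. Charge each edge of step (1) to the end with larger $\nu$. By Proposition 7 and (1), these edges cost $O(\sigma(T)/\eta)$.

In step (1′),
$$c(x,z_j)\le c(x,z_0)+\ell_j(z_0)\le2c(x,z_0)+\ell_j(x)\le 2\nu_x/\eta+\ell_j(x).$$
So the edges added for $x$ cost $O(\sigma_x/\eta)$. Every two terminals $x,y$ are adjacent and have at least $r_{xy}-1$ common neighbours. This settles the special case.

Otherwise, the same calculation and Proposition 8(ii) show that step (2) costs $O(\sigma(T))$. The tracks cost $O(k\cdot c(G))$. An edge of the tie from $U$ to $\pi(U)$ costs at most $(4\eta+1/\eta+1)\rho_U\le2\rho_U/\eta$. Proposition 8(iii) now gives the bounds on the cost and on the number of edges.

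To check feasibility, let $r=r_{xy}$. First suppose that $x,y$ lie in one unit $U$, so that they are adjacent. Let $p=\pi(U)$. For each $j\le r$, take the node $u_j$ if $j<|U|$, and the node $p_{\phi_r(j)}$ otherwise. By (3), these $r+1$ nodes are distinct. Each of them is equal or adjacent to $x$, and equal or adjacent to $y$. This gives $r-1$ common neighbours.

Next suppose that $x,y$ lie in different units $U,U'$. For each $i\le r$, the two ties and track $i$ give an $i$-walk that has an inner node. If $x,y$ are not adjacent, we get $r+1$ openly disjoint paths. If they are adjacent, we use their edge and $r-1$ lanes that contain neither $x$ nor $y$.

Finally, non-adjacent terminals are not close. By Proposition 8(ii), a pair that is not close satisfies
$$U\ne U'\quad\text{and}\quad\rho_U,\rho_{U'}\le5c(x,y).\tag{4}$$
Hence the costs of the two access walks, and the distance from $\pi(U)$ to $\pi(U')$, are $O(c(x,y)/\eta)$. Following a shortest path of $G$ in track $i$ gives an $i$-walk of cost $O(t_0/\eta)\,c(x,y)$. ■

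## 4 The algorithm for doubling metrics

We now add edges to bring the stretch down to $(1+O(\eta))t_0$. Assume that step (1′) was not applied, since otherwise we are done. Step (7), Proposition 10 and the bridge subroutine are valid in every metric, and Section 5 uses them too.

**(7)** [LIST THE REQUESTS AT EACH SCALE]
The *scale* of two terminals $x,y$ that are not close is the integer power $R$ of $1+\eta$ with $R/(1+\eta)<c(x,y)\le R$. At most $|T|^2$ scales occur. Do the following for each of them.

Call a unit $U$ *low* if $\rho_U\le\eta^2R$, and *current* if $\eta^2R<\rho_U\le5R$. Among the centres $\pi(U)$ of low units, choose a maximal set whose pairwise distances exceed $\eta R$. Call its members *stations*.

The current units and the stations are the *sites*. The *position* of a unit is its leader, and the position of a station is the station itself. All nodes of a current unit, or of the hub of a station, lie within $20\eta R$ of the position.

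Let $R'=(1+40\eta)R$. Form a graph $\Gamma_R$ on the sites. Two sites are adjacent if at least one is a unit and their positions are within distance $R'$. The edges of $\Gamma_R$ are called *requests*.

We say that a request is *served within $D$* in the following cases.

- A request between a unit $U$ and a station $p$: for all $x\in T_U$ and $i\le r\le r_x$, there is an $(r,i)$-access walk from $x$ to $p_i$ of cost at most $D$.
- A request between units $U,U'$: every $x\in T_U$ and $y\in T_{U'}$ are adjacent, or have $r_{xy}$ openly disjoint paths of cost at most $D$ each.

**Proposition 10** *(i) If at each scale $R$ every request is served within $(1+O(\eta))t_0R$, then $H$ has stretch $(1+O(\eta))t_0$.*

*(ii) $\sum_R R\sum_{U\text{ current at }R}w(U)=O(L/\eta^4)$.*

**Proof:** Let $x\in T_U$ and $y\in T_{U'}$ be non-adjacent, and let $R$ be their scale. By (4), the two units are distinct, and each is low or current.

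If both are current, they form a request, and we are done.

If both are low, their access walks to the hubs of $\pi(U)$ and $\pi(U')$ cost $O(\eta R)$. These centres are within distance $(1+O(\eta))R$. So the tracks give $i$-walks of cost $(1+O(\eta))t_0R$.

Suppose that $U$ is current and $U'$ is low. Some station $p$ lies within $\eta R$ of $\pi(U')$, and hence within $3\eta R$ of $y$. Thus $Up$ is a request, which supplies access walks from $x$ to the nodes $p_i$. The tie of $U'$, followed by track $i$, gives an access walk from $y$ to $p_i$ of cost $O(\eta t_0R)$. Together the two walks form an $i$-walk of cost $(1+O(\eta))t_0R$. Since $R<(1+\eta)c(x,y)$, this proves (i).

A unit $U$ is current only at scales $R<\rho_U/\eta^2$, and these sum to $O(\rho_U/\eta^3)$. So (ii) follows from Proposition 8(iii). ■

Tying $U$ to $p$ serves a request $Up$ within $(1+O(\eta))R$. For a request between two units we use a second subroutine, the *bridge*. It also names one of the two units as the *owner* of the request.

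- If one of the units is a singleton, make it the owner. Join its terminal to every terminal of the other unit.
- Otherwise, make a unit of larger weight the owner. Let the islands be $U=\{u_0,\dots,u_{a-1}\}$ and $U'=\{v_0,\dots,v_{a'-1}\}$, with $a\le a'$. Add $u_iv_i$ for all $i<a$. Join each $x\in T_U$ to the first $(r_x-a)^+$ nodes of the list $v_a,\dots,v_{a'-1},v_0,\dots,v_{a-1}$. Join each $y\in T_{U'}$ to the first $(r_y-a')^+$ nodes of $U$. There are enough nodes because $a>k/2$.

A bridge has at most twice as many edges as the weight of its owner, and each edge costs $O(R)$.

**Proposition 11** *A bridge serves its request within $(1+O(\eta))R$.*

**Proof:** Only the case of two islands needs a proof. Let $x\in T_U$ and $y\in T_{U'}$ be non-adjacent. Put $r=r_{xy}$ and $j=(r-a')^+$, so that $j<a$. By step (2), $H$ contains the following walks:

- $x,u_i,y$ and $x,v_i,y$, for $0\le i<j$;
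- $x,u_i,v_i,y$, for $j\le i<\min(r,a)$;
- $x,v_i,y$, for $a\le i<\min(r,a')$.

These are $\min(r,a')+j=r$ walks with disjoint sets of inner nodes. Each crosses once between the two islands, so it costs $(1+O(\eta))R$. ■

In a doubling metric, one more step completes the algorithm.

**(8)** [SERVE EVERY REQUEST DIRECTLY]
At every scale, build a tie for each request between a unit and a station, and a bridge for each request between two units.

**Proof of Theorem 6(a):** Take $t_0=1+\eta$, and obtain $G$ from (S2). This applies because a subset of $T$ has doubling dimension at most $2d$. By Propositions 10 and 11, the stretch is $1+O(\eta)$.

Fix a scale $R$ and a current unit $U$. The positions of its neighbours in $\Gamma_R$ are terminals in a ball of radius $R'$. They can be covered by $\eta^{-O(d)}$ sets of diameter at most $\eta^2R/4$. Each such set contains at most one station. It contains at most one leader of a current island, since island leaders are not close. It contains at most $k$ current singletons, since each of them has $\rho>\eta^2R$.

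Thus $U$ is adjacent to $\eta^{-O(d)}$ stations and islands, and to $\eta^{-O(d)}k$ singletons. If $U$ owns a request whose other end is a singleton, then $U$ is itself a singleton and the bridge has one edge. So the ties of $U$ and the bridges it owns have $\eta^{-O(d)}w(U)$ edges in total, each of cost $O(R)$. By Propositions 9 and 10(ii), $c(H)\le\eta^{-O(d)}L$.

A unit is current at $O(\eta^{-2})$ scales. Hence Propositions 8(iii) and 9 bound the number of edges by $\eta^{-O(d)}k|T|$. Finally, take $\eta=\epsilon/C$ for a sufficiently large constant $C$. ■

## 5 The algorithm for general metrics

In a general metric a site may have many requests, so we route them through a few randomly chosen landmarks. Each site pays for its own connections to landmarks, in proportion to its weight. Proposition 10(ii) shows that the units can afford this. A centre, however, may be a station at many scales. We therefore first discard the stations that are not crowded together. This section replaces step (8).

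**(8′)** [SERVE UNITS THAT HAVE FEW STATIONS NEARBY]
At each scale $R$, consider the current units adjacent to at most $104/\eta$ stations. Tie each of them to all its adjacent stations, and delete these requests. Then delete the stations that have no request left. Let $\Gamma^*_R$ be the remaining graph, and let $P_R$ be its set of stations.

By Proposition 10(ii), this step costs $O(L/\eta^5)$. The next proposition plays the role of the charging of high-degree clusters in [6, 15]. Our proof uses the Hausdorff pre-measure of a spanning tree as a potential.

**Proposition 12** $\sum_RR\,|P_R|=O(mst(T)/\eta^3)$.

**Proof:** Regard each edge of the complete graph on $T$ as a line segment whose length is its cost. The shortest-path metric of this space extends $c$. A minimum spanning tree is a connected subset $K$ of the space.

For $\delta>0$, let $\Phi(\delta)$ be the infimum of the sum of diameters, over all finite covers of $K$ by sets of diameter at most $\delta$. Then $\Phi$ is non-increasing and $0\le\Phi\le mst(T)$. We claim that
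$$\Phi(\eta R/4)-\Phi(13R)\ \ge\ \eta R\,|P_R|/8.\tag{5}$$

Assume that $P_R\neq\emptyset$. Each $p\in P_R$ is adjacent to a unit that has more than $104/\eta$ neighbours in $P_R$. All of these lie within $2R'\le3R$ of $p$. Choose a maximal subset of $P_R$ whose pairwise distances exceed $6R$, and group the members of $P_R$ by their nearest chosen member. A group lies within $6R$ of its chosen member, and contains every member of $P_R$ within $3R$ of it. So each group has more than $104/\eta$ members.

Let $\delta=\eta R/4$, and take a finite cover of $K$ by sets of diameter at most $\delta$. Assign to $p\in P_R$ the sets that contain a point within distance $\delta$ of $p$. No set is assigned twice, because stations are more than $4\delta$ apart. Since $K$ is connected and contains $p$ and another station, the distance from $p$ takes every value in $[0,\delta]$ on $K$. On any one set, this distance varies by at most the diameter of the set. Hence the sets assigned to $p$ have total diameter at least $\delta$.

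For each group, replace all sets assigned to its members by their union. The union has diameter at most $12R+4\delta\le13R$. If the group has $g$ members, this lowers the sum of diameters by at least $g\delta-13R\ge g\delta/2$. This proves (5).

Let $J=\lceil\log_{1+\eta}(52/\eta)\rceil=O(\eta^{-2})$. For scales whose exponents agree modulo $J$, the intervals $[\eta R/4,13R]$ have disjoint interiors. So in each residue class, the left sides of (5) sum to at most $mst(T)$. ■

Give each station the weight $w(p)=k$, and let $W_R$ be the total weight of the sites of $\Gamma_R^*$. Propositions 10(ii) and 12 give
$$\sum_RR\,W_R=O(L/\eta^4).\tag{6}$$

We choose landmarks by the exponential shifts of Miller, Peng and Xu [18], as used for spanners by Elkin and Neiman [9]. We need several common landmarks for each request, so we compare with the $q$th largest shifted value in place of the largest. Below, $\mathrm{dist}$ counts edges in a graph.

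**Proposition 13** *Let $\Gamma$ be a graph, let $q,s\ge1$ be integers, and let $\Lambda>1$. Let $\mathcal Z$ be a family of at most $q\Lambda^s$ non-empty vertex sets, called landmarks. In polynomial time one can sample subfamilies $S(v)\subseteq\mathcal Z$, one for each vertex $v$, with the following properties.*

*(i) $\mathbf E|S(v)|\le2q\Lambda$, and $\mathrm{dist}(v,Z)\le s$ for all $Z\in S(v)$.*

*(ii) If $Z\in S(v)$ and $v'$ lies on a shortest path from $v$ to $Z$, then $Z\in S(v')$.*

*(iii) For every ordered pair of adjacent vertices $u,v$, either $S(u)$ contains every landmark that contains $v$, or $S(u)\cap S(v)$ contains $q$ landmarks $Z$ with $\mathrm{dist}(u,Z)+\mathrm{dist}(v,Z)\le2s-1$.*

**Proof:** Independently for each $Z$, let $\xi_Z$ be the minimum of $s$ and an exponential variable of rate $\ln\Lambda$. At a vertex $v$ we consider only the landmarks at finite distance. Put $Y_Z(v)=\xi_Z-\mathrm{dist}(v,Z)$. Let $m(v)$ be the $q$th largest of these values, or $-\infty$ if there are fewer than $q$. Define
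$$S(v)=\{Z:\ \mathrm{dist}(v,Z)\le s,\ \ Y_Z(v)\ge m(v)-1\}.$$

For (i), fix $v$. Define $m_Z$ like $m(v)$, but with $Z$ omitted. Then $m_Z\le m(v)$, and $m_Z$ is independent of $\xi_Z$. For every $a$,
$$\Pr[\xi_Z\ge a-1]\le\Lambda\Pr[\xi_Z>a]+\Lambda^{1-s}.$$
Indeed, the first term suffices when $a<s$, and the second suffices when $a\ge s$. Conditioning on $m_Z$ gives
$$\Pr[Z\in S(v)]\le\Lambda\Pr[Y_Z(v)>m_Z]+\Lambda^{1-s}.$$
At most $q$ landmarks satisfy $Y_Z(v)>m_Z$ at the same time. Summing over $Z$ proves (i).

Along an edge, $m$ increases by at most 1. Along an edge of a shortest path towards $Z$, the value $Y_Z$ increases by exactly 1. This proves (ii).

For (iii), first suppose that $m(u)\le0$. Every landmark $Z$ containing $v$ has $Y_Z(u)\ge-1$, and so belongs to $S(u)$. Otherwise, name the two vertices $z,z'$ so that $m(z)\ge m(z')$. There are $q$ landmarks with $Y_Z(z)\ge m(z)>0$. Each satisfies $\mathrm{dist}(z,Z)<\xi_Z\le s$. Hence $\mathrm{dist}(z,Z)\le s-1$ and $\mathrm{dist}(z',Z)\le s$. Also $Y_Z(z')\ge m(z)-1\ge m(z')-1$. So these landmarks belong to both subfamilies. ■

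Let $\Lambda=(n/k)^{1/s}$. At each scale we apply one of the next two steps to $\Gamma^*_R$. A landmark consisting of one site is identified with that site.

**(9)** [JOIN SITES TO LANDMARKS, IF $s\le\eta^{-2}$]
Apply Proposition 13 three times.

(a) Take the stations as landmarks, with $q=1$. There are at most $n/k$ of them. Tie each current unit $U$ to every station in $S(U)$. For each station $p$ and each $p'\in S(p)$, add the edges $p_ip'_i$ for all colours $i$.

(b) Take the current singletons as landmarks, with $q=k$. There are at most $n$ of them. Join the terminal of each current singleton $U$ to the terminal of every member of $S(U)$.

(c) Take the current islands as landmarks, with $q=4$. There are at most $2n/k$ of them. For each current unit $U$ and each island $A\in S(U)$ other than $U$, do two things.

- If $UA$ is a request owned by $U$, build its bridge.
- *Attach* $U$ to $A$, as follows. Let $h=\lceil k/2\rceil\le|A|$. For $0\le i<k$, let $A[i]$ be the node with index $i\bmod h$ in the list of $A$. Join $u_i$ to $A[i]$ for $i<|U|$. Join each $x\in T_U$ to $A[i]$ for $|U|\le i<r_x$. This takes at most $w(U)$ edges.

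**(9′)** [REACH LANDMARKS IN STAGES, IF $s>\eta^{-2}$]
Put $\pi(p)=p$ for each station $p$. Partition the sites according to their value of $\pi$, and take the classes as landmarks, with $q=1$. There are at most $|P|\le n/k$ of them. Let $b=\lceil\eta^{-2}\rceil$.

For each site $v$ and each $Z\in S(v)$ with $v\notin Z$, follow a shortest path from $v$ to $Z$ for $\min(b,\mathrm{dist}(v,Z))$ edges, arriving at a site $v'$. Add the edges $\pi(v)_i\,\pi(v')_i$ for all colours $i$.

**Proposition 14** *Step (9) serves every request of $\Gamma^*_R$ within $(1+O(\eta))(2s-1)R$. Its expected cost is $O(\eta^{-2}\Lambda RW_R)$.*

**Proof:** An edge added between sites at distance $j$ in $\Gamma_R^*$ costs at most $jR'+40\eta R$. This is $O(\eta^{-2}R)$, since $j\le s$. In (a) and (c), a site $v$ adds $O(w(v))$ edges per landmark and has $O(\Lambda)$ landmarks in expectation. In (b), a singleton adds at most $2k\Lambda$ edges in expectation. This gives the cost.

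We now apply Proposition 13(iii) to each kind of request. Every walk described below costs at most $(2s-1)R'+O(\eta R)$.

Consider a request between a unit $U$ and a station $p$, and use (a). If $p\in S(U)$, then $U$ is tied to $p$. Otherwise there is a common landmark $p'$. The access walk to $p'_i$, followed by the edge $p'_ip_i$, is an access walk to $p_i$.

Consider a request between singletons $\{x\}$ and $\{y\}$, and use (b). If $x,y$ are not adjacent, then neither is a landmark of the other. So they have $k$ common landmarks, all different from $x$ and $y$. These give $k$ openly disjoint paths with two edges each.

Every other request joins its owner $U$ to an island $U'$; use (c). If $U'\in S(U)$, then the request has a bridge. Otherwise there are four common landmarks, and two of them, $A$ and $A'$, differ from both $U$ and $U'$. Let $x\in T_U$ and $y\in T_{U'}$ be non-adjacent, and let $v_0,v_1,\dots$ be the list of $U'$. For each $i<r_{xy}$ take the walk
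$$x,\ u_i,\ A[i],\ v_i,\ y\quad\text{if } i<h,\qquad\qquad x,\ u_i,\ A'[i],\ v_i,\ y\quad\text{if } i\ge h,$$
omitting $u_i$ or $v_i$ if it does not exist. The four units are disjoint and $r_{xy}\le2h$. So these walks have disjoint sets of inner nodes. ■

**Proposition 15** *Step (9′) serves every request of $\Gamma^*_R$ within $(1+O(\eta))(2s-1)R$. Its expected cost is $O(\eta^{-2}\Lambda RW_R)$.*

**Proof:** The hub of $\pi(v)$ lies within $6R/\eta$ of the position of $v$. So a stage that advances $j\le b$ edges adds $k+1\le2w(v)$ edges, each of cost at most $jR'+12R/\eta=O(\eta^{-2}R)$. Proposition 13(i) gives the cost.

Let $Z\in S(v)$ be at distance $j$ from $v$, and let $p$ be the common value of $\pi$ on $Z$. By Proposition 13(ii), successive stages lead from $v$ to $Z$, and there are $\lceil j/b\rceil$ of them. For each $i$, they give a walk from $\pi(v)_i$ to $p_i$ on nodes of colour $i$. Its cost is at most $j(R'+12\eta R)+12R/\eta$.

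Consider a request $uv$. By Proposition 13(iii), either the class of $v$ belongs to $S(u)$, or the two sites have a common landmark at total distance at most $2s-1$. In both cases there is a walk from $\pi(u)_i$ to $\pi(v)_i$, on nodes of colour $i$, of cost at most
$$(2s-1)(R'+12\eta R)+24R/\eta.$$
At each end that is a unit, extend this walk by the access walk of step (6), which costs $O(R/\eta)$. The result is an access walk if the other end is a station, and an $i$-walk if both ends are units. Since $s>\eta^{-2}$, we have $R/\eta<\eta sR$, and the bound follows. ■

**Proof of Theorem 6(b):** Take $t_0=(1+\eta)(2s-1)$, and obtain $G$ from (S1). Since $|P|\le n/k$, we have $c(G)=O(\Lambda/\eta)\,mst(T)$. So the base network costs $O(\Lambda L/\eta^2)$. Step (8′) costs $O(L/\eta^5)$. By (6) and Propositions 14 and 15, the remaining edges have expected cost $O(\Lambda L/\eta^6)$.

For every outcome of the random choices, all requests are served within $(1+O(\eta))t_0R$. By Proposition 10(i), the stretch is $(1+O(\eta))(2s-1)$. Take $\eta=\epsilon/C$ for a sufficiently large constant $C$. ■

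## 6 The algorithm for arbitrary requirements

We reduce NC-SNDP to banded instances by the method of [7, Section 5]. The reduction preserves stretch, because each pair is served entirely by one banded instance.

Let $k_1=r_{\max}$. Let $k_{j+1}$ be the largest positive requirement that is less than $2k_j/3$, as long as one exists. *Band $j$* consists of the pairs with $2k_j/3\le r_{xy}\le k_j$. There are $O(\Delta)$ bands, and they contain all pairs with positive requirement.

Fix a band, and write $k=k_j$. Use the algorithm of Goemans and Williamson [11] to find a forest $F$ that connects every pair of the band. Its cost is at most twice the minimum cost of a non-negative edge vector that has value at least 1 on every cut separating such a pair.

For each component of $F$ that contains a pair of the band, form a banded instance on the whole metric graph, with parameter $k$. Its terminal set $D$ consists of the nodes of the component that occur in pairs of the band. For $x\in D$, let $r_x$ be the largest requirement of a pair of the band containing $x$. Thus $\min(r_x,r_y)\ge r_{xy}$ for each pair of the band. We solve all these instances, for all bands, and return the union of the solutions.

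**Proposition 16** *For each band, the values $L$ of its banded instances sum to at most $8\,\mathrm{OPT}$.*

**Proof:** Let $H^*$ be a subgraph that attains OPT. It is simple and has degree at least $r_x$ at each terminal $x$. The sets $D$ are disjoint, so $\sum_D\sigma(D)\le2\,\mathrm{OPT}$.

Every cut that separates a pair of the band contains at least $2k/3$ edges of $H^*$. Scaling the incidence vector of $H^*$ by $3/(2k)$ shows that $c(F)\le3\,\mathrm{OPT}/k$. Hence $k\sum_Dmst(D)\le2k\cdot c(F)\le6\,\mathrm{OPT}$. ■

**Proof of Theorem 1:** Solve the banded instances by Theorem 6(b). The expected cost is $O(\epsilon^{-6})\sum_j(n/k_j)^{1/s}\cdot\mathrm{OPT}$. The sum has $O(\Delta)$ terms, each at most $(n/r_{\min})^{1/s}$. It is also at most
$$(n/r_{\min})^{1/s}\sum_{i\ge0}(2/3)^{i/s}=O(s)\cdot(n/r_{\min})^{1/s}.\qquad■$$

**Proof of Theorem 2:** For each banded instance, use only the base network with $\eta=\frac1{100}$. Obtain $G$ from (S1) with $s=\lceil\log_2(2n/k)\rceil$, so that $c(G)=O(mst(D))$. By Proposition 9, the cost is $O(L)$ and the stretch is $O(\log(2n/k))$. Now apply Proposition 16. Subset $k$-connectivity has just one band. ■

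**Proof of Theorem 3:** Each set $D$ has doubling dimension at most $2d$. Apply Theorem 6(a) and Proposition 16. ■

**Proof of Corollary 4:** Give every pair of nodes the requirement $k$. There is a single banded instance, with $T=V$ and $L\le8\,\mathrm{OPT}_k$. Apply Theorem 6. After fewer than $k$ nodes are deleted, two surviving nodes keep either their direct edge or one of their $k$ short paths. ■

## Appendix 1: Examples for the claims in Section 1

**Proof of Theorem 5:** Let $G_0$ be the given graph. Replace each node $v$ by a cluster $C_v$ of $k+1$ nodes. Let the distance within a cluster be $1/(k+1)$. Let the distance between nodes of different clusters $C_u,C_v$ be the distance from $u$ to $v$ in $G_0$. This is a metric.

Take a clique on each cluster, and a matching of size $k$ between $C_u$ and $C_v$ for each edge $uv$ of a spanning tree of $G_0$. After fewer than $k$ nodes are deleted, each clique retains a node and each matching retains an edge. So this graph is $k$-node connected. Its cost is at most $km/2+km=3km/2$.

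Let $H$ be a $(k-1)$-fault-tolerant $t$-spanner. Map each edge of $H$ between different clusters to a corresponding shortest path of $G_0$. Suppose that some edge $uv$ of $G_0$ lies on fewer than $k$ of these paths. Delete one end of each edge of $H$ whose path contains $uv$. Some nodes $x\in C_u$ and $y\in C_v$ survive, and they are joined by a surviving path of cost at most $t$. This path maps to a $u,v$-walk of length at most $t$ in $G_0$ that avoids the edge $uv$. So $G_0$ has a cycle of length at most $t+1$, a contradiction. Hence $c(H)\ge ke$. ■

In this example, $mst(V)\ge m-1$, so $\mathrm{OPT}_k=O(k)\,mst(V)$. In every metric, $\mathrm{OPT}_k=O(k^2)\,mst(V)$. To see this, take a tour of cost at most $2\,mst(V)$, and join all nodes that are at most $k$ steps apart on it. The resulting graph is $k$-connected, and its edges that span $j$ steps cost at most $j$ times the tour in total.

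## Appendix 2: Table of notation for Sections 2–5

| Meaning | Symbol |
|---|---|
| distance from $x$ to its $i$th nearest node | $\ell_i(x)$ |
| the distances $\ell_k(x)$ and $\ell_{\lfloor k/2\rfloor}(x)$ | $\rho_x$, $\nu_x$ |
| cost benchmark $\sigma(T)+k\cdot mst(T)$ | $L$ |
| a unit, its leader, terminals and weight | $U$, $u_0$, $T_U$, $w(U)$ |
| centres, and the centre assigned to $U$ | $P$, $\pi(U)$ |
| node of colour $i$ in the hub of $p$ | $p_i$ |
| spanner on the centres, and its stretch | $G$, $t_0$ |
| graph of requests at scale $R$, before and after step (8′) | $\Gamma_R$, $\Gamma_R^*$ |
| stations and total weight of $\Gamma_R^*$ | $P_R$, $W_R$ |
| landmarks of a site $v$ | $S(v)$ |

## References

[1] A. Belgi and Z. Nutov, "Constant-factor approximations for minimum-cost $k$-connected spanning subgraphs," arXiv:2612.09940, 2026.

[2] G. Bodwin, "An alternate proof of near-optimal light spanners," *TheoretiCS* **4**, 2025.

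[3] G. Bodwin, M. Dinitz, A. Koranteng and L. Wang, "Light edge fault tolerant graph spanners," arXiv:2502.10890, 2025.

[4] G. Bodwin and S. Patel, "A trivial yet optimal solution to vertex fault tolerant spanners," *Proc. ACM PODC*, 2019.

[5] G. Borradaile, H. Le and C. Wulff-Nilsen, "Greedy spanners are optimal in doubling metrics," *Proc. ACM-SIAM SODA*, 2019. arXiv:1712.05007.

[6] S. Chechik and C. Wulff-Nilsen, "Near-optimal light spanners," *ACM Transactions on Algorithms* **14**, 2018.

[7] J. Cheriyan and A. Vetta, "Approximation algorithms for network design with metric costs," manuscript, 28 April 2005. Conference version in *Proc. ACM STOC*, 2005.

[8] A. Czumaj and H. Zhao, "Fault-tolerant geometric spanners," *Discrete & Computational Geometry* **32**, 2004.

[9] M. Elkin and O. Neiman, "Efficient algorithms for constructing very sparse spanners and emulators," *Proc. ACM-SIAM SODA*, 2017.

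[10] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* **12**, 1963.

[11] M. Goemans and D. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Computing* **24**, 296–317, 1995.

[12] L.-A. Gottlieb, "A light metric spanner," *Proc. IEEE FOCS*, 2015.

[13] S. Khuller and B. Raghavachari, "Improved approximation algorithms for uniform connectivity problems," *Journal of Algorithms* **21**, 434–450, 1996.

[14] G. Kortsarz, R. Krauthgamer and J. R. Lee, "Hardness of approximation for vertex-connectivity network design problems," *SIAM J. Computing* **33**, 704–720, 2004.

[15] H. Le and S. Solomon, "A unified framework for light spanners," *Proc. ACM STOC*, 2023.

[16] H. Le, S. Solomon and C. Than, "Optimal fault-tolerant spanners in Euclidean and doubling metrics: breaking the $\Omega(\log n)$ lightness barrier," *Proc. IEEE FOCS*, 2023. arXiv:2306.11226.

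[17] C. Levcopoulos, G. Narasimhan and M. Smid, "Efficient algorithms for constructing fault-tolerant geometric spanners," *Proc. ACM STOC*, 1998.

[18] G. L. Miller, R. Peng and S. C. Xu, "Parallel graph decompositions using random shifts," *Proc. ACM SPAA*, 2013.

[19] S. Solomon, "From hierarchical partitions to hierarchical covers: optimal fault-tolerant spanners for doubling metrics," *Proc. ACM STOC*, 2014. arXiv:1304.8135.
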